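# Policy Gradient Algorithms for Backward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent policy gradient is a standard way to train agents in sequential games. Its global convergence guarantees mostly concern zero-sum or potential games, and rely on forced exploration or on coverage assumptions. We determine when plain gradient play finds the subgame-perfect equilibrium of a general-sum game of perfect information. The answer depends on the link $g$ that turns parameters into weights: gradient play converges to this equilibrium in every generic game if and only if $\int g/g'$ diverges at the lower end of the domain of $g$. Softmax passes this test, while the escort and Hadamard parameterizations fail it. We compute the exact rate of softmax, which is the reciprocal of an iterated logarithm. We then show that the best polynomial rate that any link can achieve in games of depth $D$ is $t^{-(D-1)^{D-1}/D^D}$, and give a link that achieves it. Finally, we show that an assumption on ties is needed: in a game with five decision nodes, softmax gradient play fails to converge even to the set of Nash equilibria, from almost every initial condition.

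**Keywords:** policy gradient, extensive-form games, subgame-perfect equilibrium, exploration, multi-agent reinforcement learning

## 1 Introduction

When agents learn a sequential game by playing it, each decision is trained only as often as it is reached. A move that looks bad is tried less and less, and the players who come after it may stop learning before they find the replies that would make it good. In this paper we ask whether policy gradient escapes this trap without trembles, regularization or restarts from inner nodes.

We consider a finite game tree with any number of players. Each leaf gives every player a payoff in $[0,1]$. An inner node is either a chance node, with fixed positive probabilities, or a decision node, which belongs to one player and has between $2$ and $K$ children. We identify a move with the child it leads to. The *depth* $D$ is the largest number of decision nodes on a path. We write $V_x^i$ for the expected payoff of player $i$ from node $x$ under the current strategies. The players follow Algorithm 1.

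> **Algorithm 1: Gradient play with link $g$**
>
> Give each move $y$ a parameter $\theta_y$. At all times $t\ge0$, and simultaneously at all decision nodes $x$:
>
> - **Play** each child $y$ of $x$ with probability $\pi_y=g(\theta_y)/\sum_z g(\theta_z)$, where $z$ ranges over the children of $x$.
> - **Update** by $d\theta_y/dt=\partial V^i_{\rm root}/\partial\theta_y$, where $i$ is the owner of $x$.

A *link* is a $C^2$ function $g:(\theta_-,\infty)\to(0,\infty)$, with $\theta_-\ge-\infty$, such that $g'>0$, $g(\theta)\to0$ as $\theta\to\theta_-$, and $\int^\infty g/g'=\infty$. The last condition prevents parameters from reaching $+\infty$ in finite time. Examples are softmax, $g=e^\theta$, the escort transform $g=\theta^p$ [Mei20a], and the Hadamard parameterization $g=\theta^2$. Player-specific learning rates are covered, since they can be absorbed in the payoffs.

Backward induction assigns a payoff vector $v_x$ to each node. At a chance node it averages over the children. At a node of player $i$ it copies the vector of a child $y$ that maximizes $v^i_y$. Such a move is *optimal*. The other moves are *mistakes*, with gaps $\Delta_y=v^i_x-v^i_y$.

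The game is *regular* if, at each node, all optimal moves have the same vector. It is *strict* if each decision node has a single optimal move. Almost every choice of payoffs gives a strict game. All common-payoff games and all two-player constant-sum games are regular. The subgame-perfect equilibria of a regular game are exactly the profiles without mistakes, so we define the *error*
$$\varepsilon(t)=\max_x m_x(t),$$
where $m_x$ is the total probability of the mistakes at $x$. If $m\le\delta$ throughout the subtree of $x$, then induction on the depth gives
$$|V_x^i-v_x^i|\le D\delta\quad\text{for every player }i.\tag{1}$$
The same induction shows that no player can gain more than $2D\delta$ by deviating in that subtree.

Whether learning leads to backward induction is an old question. For the replicator dynamics the answer is negative [GBS95, CS98]. Positive results use mutations [Har02], forced experimentation [JS05], or an urn scheme [LW05]. For policy gradient, global convergence is known in zero-sum games, with two time scales or regularization [DFG20, LFO24], and in potential games where every policy visits every state [Zha22]. In general-sum games, convergence is known near suitable equilibria [Gia22].

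For a single agent, softmax converges when every state can be an initial state [Aga21], and more generally when the cumulative weight of every state diverges [LT21]. Sampled softmax updates are known to explore enough by themselves in bandits [Mei24] and finite-horizon MDPs [Rob25]. Softmax can also be very slow [Li23], and other parameterizations have been proposed [Mei20a, Lab26]. To our knowledge, it was not known which parameterizations learn backward induction, or how fast this can be done.

Our answer involves one integral. Fix a point $\theta^\circ$ in the domain of $g$, and call $\theta\equiv\theta^\circ$ the *uniform start*. We say that the link is *persistent* if
$$I=\int_{\theta_-}^{\theta^\circ}\frac{g(\theta)}{g'(\theta)}\,d\theta=\infty .$$

In Section 2 we show that every non-persistent link can select the wrong outcome, even in a game of depth $2$. In Section 3 we prove the converse: with a persistent link, $\varepsilon(t)\to0$ in every regular game and from every initial condition.

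We then turn to rates. In Section 4 we show that softmax has error of order $1/\log^{(k)}t$ in every strict game. Here $\log^{(k)}$ is the $k$-fold logarithm, and $k$ is the largest number of mistakes on the path to a decision node. In Section 5 we give a link with error $O(t^{-\gamma_D})$, where
$$\gamma_D=\frac{(D-1)^{D-1}}{D^D},$$
and prove that no link has a larger exponent. Section 6 shows that the regularity assumption cannot be dropped.

**Additional notations.** Let $\Delta$ be the smallest gap of a mistake, or $1$ if there are no mistakes. Let $\omega$ be the smallest product of chance probabilities along a path. Let $P_x$ be the probability of reaching $x$, and call $n_x(t)=\int_0^tP_x$ the *count* of $x$. If $y$ is a move of player $i$ at $x$, its advantage is $A_y=V^i_y-V^i_x\in[-1,1]$.

Differentiating the payoff gives $d\theta_y/dt=P_yA_y\,g'(\theta_y)/g(\theta_y)$. We therefore use the *score* $u_y=\int_{\theta^\circ}^{\theta_y}g/g'$ in place of $\theta_y$, and write $g(\theta_y)=G(u_y)$. The function $G$ is increasing on $(-I,\infty)$ and tends to $0$ at $-I$. Algorithm 1 becomes
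$$du_y=A_y\,dn_y,\qquad dn_y=\pi_y\,dn_x,\qquad \pi_y=\frac{G(u_y)}{Z},\qquad Z=\sum_zG(u_z).\tag{2}$$
Since $\sum_y\pi_yA_y=0$, *the sum of the scores at each node is constant*. For softmax this conservation law is used in [Aga21]. Scores move at speed at most $1$, so the flow of a persistent link exists for all time.

Consider a node $x$ with two moves $y,z$, started uniformly. The scores are $w$ and $-w$, and $z$ has probability $\psi(w)=G(-w)/(G(w)+G(-w))$. The function $\psi$ is decreasing, $\psi(0)=1/2$, and
$$dw=\psi(w)\big(1-\psi(w)\big)(V^i_y-V^i_z)\,dn_x=\big(1-\psi(w)\big)(V^i_y-V^i_z)\,dn_z.\tag{3}$$

## 2 Counterexample for non-persistent links

If $I<\infty$, scores are bounded below. By (2), a move that keeps a fixed disadvantage then has a bounded count, which may be too small to train the nodes below it.

**Theorem 1.** *Let $g$ be non-persistent. There are a strict two-player game of depth $2$ and a strict one-player game with the following property. From the uniform start, and for as long as the flow is defined, the first player makes a mistake at the root with probability at least $1/2$. Her expected payoff is at most $3/4$, whereas her equilibrium payoff is $1$.*

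*Proof.* We use the chain with decreasing exit rewards of [CM07], and the halving of counts along it observed in [OM24].

```
x_1 ---- x_2 ---- ... ---- x_{D-1} ---- x_D ---- 1
 |        |                   |          |
a_1      a_2               a_{D-1}       0
```
*Figure 1: The chain, with the payoffs of player 1.*

At $x_d$, for $d<D$, player 1 either continues or stops with payoff $a_d=\frac34-\frac{d-1}{8(D-1)}$. The same formula defines $a_D=5/8$. The owner of $x_D$ chooses between a good leaf, which pays $1$ to player 1, and a bad leaf, which pays her $0$. This owner prefers the good leaf by $\kappa\in(0,1]$. Backward induction thus leads to the good leaf.

Write $n_d$ for the count of $x_d$ and $q$ for the probability of the good move at $x_D$. Consider the maximal initial time interval on which $q<5/8$. On this interval, continuing from $x_d$ is worth at most $a_{d+1}\le a_d-1/(8D)$. By (3), the score $w_d$ of stopping increases. Hence continuing has probability at most $1/2$, and $n_{d+1}\le n_d/2$.

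At the root, (3) gives $w_1\ge n_2/(16D)$. Since $-w_1>-I$, we get $n_2\le16DI$. The score of the good move is therefore at most
$$\kappa n_D/4\le16\,\kappa DI\,2^{-D}.$$

Fix $w^\circ\in(0,I)$ with $\psi(w^\circ)>3/8$. If $16\kappa DI2^{-D}\le w^\circ$, then $q\le1-\psi(w^\circ)<5/8$ on the interval, which must then be the whole lifetime of the flow. The claims follow. To meet the condition, either take $D=2$ and give $x_2$ to a second player with $\kappa$ small, or give every node to player 1, with $\kappa=1$ and $D$ large. ∎

The theorem applies to every escort link. For $g=\theta^2$, Algorithm 1 is a replicator dynamics, and the depth-two example is the familiar survival of a non-credible threat [GBS95].

## 3 Persistent links

We now assume that $G$ is defined on all of $\mathbb R$. Let $C$ bound the absolute values of the initial scores, and define
$$\Phi(R)=KR\,\frac{G(2KR)}{G(-R)},\qquad R\ge0.$$
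This function is strictly increasing, and $\Phi(R)\ge R$. Given $0<\delta\le\Delta/(8D)$, define $L,L'>0$ by
$$G(-L)=\frac{\delta}{K}\,G(0),\qquad G(-L')=\frac{\Delta}{8K}\,G(-L).$$

**Theorem 2.** *Consider Algorithm 1 with a persistent link in a regular game. Let*
$$r_0=\max(1,C,L'),\qquad r_{h+1}=\frac{200K^2}{\omega\Delta^2}\,\Phi(r_h).$$
*Then $\varepsilon(t)\le\delta$ for all $t\ge r_{D+1}$. In particular, from every initial condition, $\varepsilon(t)\to0$ and $V_x\to v_x$ at every node.*

The proof measures time at a decision node $x$ by how much its least likely move has been played:
$$R=R_x(t)=C+\int_0^t\big(\min_y\pi_y\big)\,dn_x .$$
The first lemma shows that this clock cannot stop while $n_x$ keeps growing. It does not require regularity.

**Lemma 1.** *For every move $y$ at $x$, and at all times,*
$$-R\le u_y\le2KR,\qquad n_y\ge R-C,\qquad n_x\le\Phi(R).$$
*Consequently the count of every node tends to infinity.*

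*Proof.* The lowest score at $x$ is a Lipschitz function of time. At almost every time its derivative is that of a move attaining the minimum, and this move has the smallest probability. By (2), the lowest score is thus at least $-R$. Conservation then gives $u_y\le KC+(K-1)R\le2KR$.

The bound on $n_y$ follows from the definition of $R$. Up to time $t$, every probability at $x$ is at least $G(-R)/(KG(2KR))$, with $R=R_x(t)$. Integrating against $dn_x$ gives $n_x\le\Phi(R)$. The last claim follows by induction from the root. ∎

The second lemma shows that a node recovers from any past, once its children are ranked correctly.

**Lemma 2.** *Let $i$ own $x$, and let $r\ge\max(C,L')$. Suppose that, whenever $R\ge r$, we have $V_y^i-V_z^i\ge\Delta/2$ for every optimal move $y$ and every mistake $z$ at $x$. Then, whenever $R\ge100K^2r/\Delta^2$, we have $m_x\le\delta$, and $A_z\le-\Delta/4$ for every mistake $z$ at $x$.*

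*Proof.* We may assume that $x$ has a mistake. Write $m=m_x$, and let $S$ be the sum of the scores of the optimal moves. Note that
$$m(1-m)\ge\tfrac12\min(m,1-m)\ge\tfrac12\min_y\pi_y.$$
When $R\ge r$, we thus have
$$dS=\sum_{y\text{ optimal}}\ \sum_{z\text{ mistake}}\pi_y\pi_z(V^i_y-V^i_z)\,dn_x\ \ge\ \frac\Delta2\,m(1-m)\,dn_x\ \ge\ \frac\Delta4\,dR.\tag{4}$$
When $R=r$, Lemma 1 gives $S\ge-Kr$. Hence $S\ge0$ from the time $t_1$ at which $R$ reaches $r'=5Kr/\Delta$. From then on some optimal move has a nonnegative score, and $Z\ge G(0)$.

Say that $x$ is *settled* at a time $t\ge t_1$ if all its mistakes have score at most $-L$. In that case $m\le KG(-L)/G(0)=\delta\le\Delta/8$, and every mistake $z$ satisfies
$$A_z\le m-(1-m)\Delta/2\le-\Delta/4.$$
The scores of the mistakes are then strictly decreasing, so a settled node stays settled.

Suppose that $x$ is not settled at any time in $[t_1,t]$, and let $J=\int_{t_1}^tm(1-m)\,dn_x$. On this interval both $m$ and $1-m$ are at least $G(-L)/Z$. A move with score below $-L'$ therefore has probability at most
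$$\frac{G(-L')}Z=\frac{\Delta}{8K}\,\frac{G(-L)}{Z}\le\frac{\Delta}{4K}\,m(1-m).$$
At time $t_1$ all scores are at least $-r'$, and $r'\ge L'$. So at time $t$ all scores are at least $-r'-\Delta J/(4K)$.

On the other hand, (4) gives $S(t)\ge\Delta J/2$. By conservation,
$$KC\ \ge\ \sum_yu_y(t)\ \ge\ \frac{\Delta J}2-Kr'-\frac{\Delta J}4 .$$
Thus $J\le8Kr'/\Delta$, and $R(t)\le r'+2J\le85K^2r/\Delta^2$. For larger values of $R$ the node is settled. ∎

*Proof of Theorem 2.* We prove the following claim by induction on $h$: if the subtree of a decision node $x$ has depth at most $h$, then $m\le\delta$ throughout this subtree whenever $R_x\ge r_h$. The claim is vacuous for $h=0$.

Let the subtree of $x$ have depth at most $h+1$, and set $r=2\Phi(r_h)/\omega\ge2r_0$. Let $x'$ be a decision node whose nearest decision ancestor is $x$. If $R_x\ge r$, Lemma 1 gives
$$\Phi(R_{x'})\ge n_{x'}\ge\omega(r-C)\ge\Phi(r_h),$$
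so $R_{x'}\ge r_h$. By the induction hypothesis and (1), the value of every child of $x$ is then within $\Delta/8$ of its backward induction value. Lemma 2 applies, and gives $m_x\le\delta$ whenever $R_x\ge100K^2r/\Delta^2=r_{h+1}$. This proves the claim.

Finally, if $t\ge r_{D+1}$, every decision node $x$ without a decision ancestor has $n_x\ge\omega t\ge\Phi(r_D)$, and hence $R_x\ge r_D$. ∎

Theorems 1 and 2 give the announced characterization: gradient play learns backward induction in every strict game if and only if its link is persistent. The proof uses no potential function and no monotone improvement of the values, neither of which is available in general-sum games.

## 4 Softmax

For softmax we take $\theta^\circ=0$, so that $u=\theta$ and $G=\exp$. With one agent and a start distribution of full support, the rate is of order $1/t$ [Mei20b]. We show that in a game tree this rate holds only on the equilibrium path. Write $K_x$ for the number of moves at $x$, and let $\log^{(0)}t=t$.

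**Theorem 3.** *Consider softmax gradient play in a strict game, from any initial condition. For every mistake $y$ at a node $x$, as $t\to\infty$,*
$$\pi_y\sim\frac1{K_x\Delta_y\,n_x},\qquad n_y\sim\frac{\log n_x}{K_x\Delta_y}.\tag{5}$$
*Consequently $\varepsilon(t)\log^{(k)}t$ has a finite positive limit, where $k$ is the largest number of mistakes on the path to a decision node.*

*Moreover, the most that player $i$ can gain by deviating in the whole game is*
$$\frac1t\Big(\sum_x\big(1-1/K_x\big)+o(1)\Big),$$
*where $x$ ranges over the nodes of $i$ that are reached without a mistake.*

*Proof.* Let $y$ be a mistake at $x$. By Theorem 2 and Lemma 1, $A_y\to-\Delta_y$ and $n_y\to\infty$, so $u_y\to-\infty$. Define $\sigma$ by $d\sigma=dn_x/Z$ and $\sigma(0)=0$. By (2), $d(e^{-u_y})=-A_y\,d\sigma$. Hence $\sigma\to\infty$ and $e^{-u_y}\sim\Delta_y\sigma$.

By conservation, the weight of the optimal move is a constant multiple of $\prod_ye^{-u_y}$, the product being over the mistakes at $x$. Therefore $Z\sim b\,\sigma^{K_x-1}$ for some $b>0$, and
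$$n_x=\int Z\,d\sigma\sim\sigma Z/K_x.$$
We deduce that $\pi_y=e^{u_y}/Z\sim1/(K_x\Delta_yn_x)$. Integrating against $dn_x$ gives the second part of (5).

An optimal move or a chance move multiplies the count by a factor with a positive limit. So if the path to $x$ contains $j$ mistakes, $n_x$ is asymptotic to a positive multiple of $\log^{(j)}t$. This gives the rate of $\varepsilon$.

For large $t$, strictness and (1) imply that the backward induction strategy is a best response for player $i$. Telescoping the values of this response along a play, its gain equals
$$\sum_{x\text{ owned by }i}P_x\sum_{y\text{ mistake at }x}\pi_y\big(\Delta_y+o(1)\big)=\sum_{x\text{ owned by }i}\big(1-1/K_x+o(1)\big)\frac{P_x}{n_x}.$$
If $x$ is reached without a mistake, $P_x$ has a positive limit, and $P_x/n_x\sim1/t$. Otherwise $P_x=O(1/t)$ and $n_x\to\infty$, so the term is $o(1/t)$. ∎

Softmax thus approaches Nash equilibrium at rate $1/t$, with a constant that does not involve the gaps. Subgame perfection takes far longer. In every strict game on a complete tree of depth $D$, the error is of order $1/\log^{(D-1)}t$.

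## 5 The fastest link

Mistakes at a node are errors, but they also provide all the training of the subtrees they lead to. Suppose that their probability decays like $n_x^{-\beta}$. Each mistake then raises the count to the power $1-\beta$, and the error at the deepest nodes has exponent $\beta(1-\beta)^{D-1}$. This is largest for $\beta=1/D$, where it equals $\gamma_D$.

Let $D\ge2$. We obtain this behavior with the link
$$g(\theta)=\exp(c\operatorname{arsinh}\theta),\qquad c=\frac1{D-1},\qquad\theta^\circ=0.\tag{6}$$
It is persistent, since $g/g'=\sqrt{1+\theta^2}/c$.

**Theorem 4.** *Consider Algorithm 1 with the link (6), in a regular game of depth at most $D$. From every initial condition,*
$$\varepsilon(t)=O(t^{-\gamma_D}).$$
*Moreover, from the uniform start and for every $0<\delta\le\Delta/(8D)$, we have $\varepsilon(t)\le\delta$ for all $t\ge(K/(\omega\delta))^{80D}$.*

*Proof.* Write $\theta=\sinh(s/2)$. Then $4cu=s+\sinh s$ and $G(u)=e^{cs/2}$. For $s\ge0$ we have $(e^s-1)/2\le s+\sinh s\le2(e^s-1)$. Hence, for $u\ge0$,
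$$(1+2cu)^{c/2}\le G(u)=\frac1{G(-u)}\le(1+8cu)^{c/2}.\tag{7}$$
In particular, $\Phi(R)\le17K^2R^{1+c}$ for $R\ge1$.

Fix a decision node $x$ and a mistake $z$ at $x$. For large $t$ we have $A_z\le-\Delta/4$. Since $n_z\ge R_x-C$, this gives $u_z\le-\Delta R_x/4+O(1)$. By conservation, the largest score at $x$ is then $\Omega(R_x)$. By (7), $\pi_z=O(R_x^{-c})$.

Since $1/(1+c)=1-1/D$, Lemma 1 gives $R_x=\Omega(n_x^{1-1/D})$, and the count of each child of $x$ is $\Omega(R_x)$. A path has at most $D$ decision nodes, so $R_x=\Omega(t^{(1-1/D)^D})$ at all of them. The first claim follows, because $c(1-1/D)^D=\gamma_D$.

For the second claim we apply Theorem 2 with $C=0$. Let $M=K/(\omega\delta)$, and note that $M\ge D$. We have $G(L')=8K^2/(\Delta\delta)\le M^2$, so (7) gives $r_0\le M^{4D}$. Also,
$$r_{h+1}\le\frac{3400K^4}{\omega\Delta^2}\,r_h^{1+c}\le M^4r_h^{1+c}.$$
Since $(1+c)^{D+1}\le8$, we obtain $\log r_{D+1}\le8\big(4D+4(D+1)\big)\log M\le80D\log M$. ∎

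The calculation that led to $\gamma_D$ assumed power laws. The next result shows that no other link does better, however irregular its tails may be.

**Theorem 5.** *Let $D\ge2$ and $\gamma>\gamma_D$. For every link, there is a strict two-player game of depth at most $D$ in which gradient play from the uniform start does not achieve $\varepsilon(t)=O(t^{-\gamma})$. A single constant-sum game works for all persistent links.*

*Proof.* Theorem 1 covers non-persistent links, so assume that $g$ is persistent. Two players move alternately along a chain $x_1,\dots,x_D$. The first player to stop gets $1$, and the other gets $0$. If the owner of $x_D$ continues, she gets $0$ and her opponent gets $1$. Stopping is the only optimal move at every node.

Let $w_d$ be the score of stopping at $x_d$, let $n_d$ be the count of $x_d$, and define
$$f(w)=\frac14\int_0^w\frac{ds}{\psi(s)},\qquad w\ge0.$$
This function is finite, increasing and convex, and $f(w)\ge w/2$.

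Stopping is never worse than continuing, so each $w_d$ is nondecreasing and $\psi(w_d)\le1/2$. The first form of (3) gives $dw_d\le\psi(w_d)\,dn_d$, so $n_d\ge4f(w_d)$. For $d<D$, a player who continues can win only if her opponent continues too. Continuing is thus worth at most $1/2$, and the second form of (3) gives
$$w_d\ge n_{d+1}/4\ge f(w_{d+1}).$$
We compose these inequalities along the chain, as is done for visit counts in [CM07]. Writing $f^{\circ D}$ for the $D$-fold iterate of $f$, we obtain
$$t=n_1\ge f^{\circ D}(w_D),\qquad\varepsilon(t)\ge\psi(w_D)=\frac1{4f'(w_D)}.$$

Suppose that $\varepsilon(t)=O(t^{-\gamma})$. Then $w_D$ tends continuously to infinity, so there is $b>0$ such that
$$f'(w)\ge b\,\big(f^{\circ D}(w)\big)^\gamma\quad\text{for all large }w.\tag{8}$$
Let $\lambda=\liminf_{w\to\infty}\log f(w)/\log w\in[1,\infty]$.

If $\lambda=\infty$, then (8) and $D\ge2$ imply $f'\ge bf^2$ for large $w$. The positive function $1/f$ would then eventually have derivative at most $-b$, which is impossible. So $\lambda$ is finite.

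By convexity and (8), $f(2w)\ge wf'(w)\ge bw\,(f^{\circ D}(w))^\gamma$. Taking logarithms and lower limits gives $\lambda\ge1+\gamma\lambda^D$. Hence
$$\gamma\le\max_{\lambda\ge1}\frac{\lambda-1}{\lambda^D}=\gamma_D,$$
the maximum being attained at $\lambda=D/(D-1)$. This is a contradiction. ∎

**Remark 1.** In this game the owner of $x_D$ can gain exactly $\psi(w_D)$ in her subgame. So $\gamma_D$ is also the optimal exponent when the error is measured by the largest gain from a deviation in any subgame. Its first values are $\gamma_2=1/4$ and $\gamma_3=4/27$, and $\gamma_D\sim1/(eD)$ for large $D$.

## 6 Games with ties

In a game that is not regular, a player may be indifferent between moves that matter to someone else. Since the tree has no cycles, one might still expect play to approach the set of equilibria. We show that it need not. Consider the following two-player game, where a pair lists the payoffs of players 1 and 2. Dividing the payoffs by $3$ would only rescale time.

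| Node | Owner | First move | Second move |
|---|---|---|---|
| $x_1$ (root) | 1 | go to $x_2$ | $(1,0)$ |
| $x_2$ | 2 | go to $x_3$ | $(2,2)$ |
| $x_3$ | 1 | go to $x_+$ | go to $x_-$ |
| $x_+$ | 2 | $(0,3)$ | $(1,2)$ |
| $x_-$ | 2 | $(0,1)$ | $(1,0)$ |

At $x_3$, player 1 earns something only when her opponent errs. She therefore favors the less trained of $x_+$ and $x_-$, and in doing so she trains it. This creates an oscillation, which the node $x_2$ amplifies.

**Theorem 6.** *Consider softmax gradient play in this game. For almost every initial condition, the expected payoff of player 1 has lower limit $0$, although she can secure $1$ at the root. In particular, play does not converge to the set of Nash equilibria.*

*Proof.* Consider a move $y$ at a binary node $x$. Let $p$ be its probability, let $z=\log(p/(1-p))$, and let $H$ be its value to the owner minus that of the other move. By (2),
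$$dp=2p^2(1-p)^2H\,dn_x,\qquad d(z+e^z)=2H\,dn_y.\tag{9}$$
By Lemma 1, all counts tend to infinity.

*Step 1: an equation for $x_3$.* Let $q:\mathbb R\to(0,1)$ be the decreasing bijection that solves $q'=-2q^2(1-q)^2$ with $q(0)=1/2$. We have $q''=8q^3(1-q)^3(1-2q)$, so $q$ is convex on $[0,\infty)$. As $n\to\infty$,
$$q(n)\sim\frac1{2n},\qquad q'(n)\sim-\frac1{2n^2},\qquad q''(n)\sim\frac1{n^3}.$$
By (9), the second move at $x_\pm$ has probability $q(N_\pm)$, where $N_\pm$ is the count of $x_\pm$ plus a constant fixed by the initial condition.

Let $N=N_++N_-$ and $Y=N_+-N_-$. We use $N$ as the time variable, noting that $dN=dn_{x_3}$. If $p$ is the probability of moving to $x_+$, then $Y'=2p-1$, and (9) gives
$$Y''=\tfrac14(1-Y'^2)^2\Big[q\Big(\frac{N+Y}2\Big)-q\Big(\frac{N-Y}2\Big)\Big].\tag{10}$$
We exclude the initial conditions with $Y=Y'=0$, which form a null set. By uniqueness of solutions, $(Y,Y')$ then never vanishes.

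*Step 2: $Y'$ tends to $0$.* Define
$$E=\frac2{1-Y'^2}+\int_0^Y\Big[q\Big(\frac{N-a}2\Big)-q\Big(\frac{N+a}2\Big)\Big]da.$$
The integral is nonnegative, and (10) gives $E'=2q(N/2)-q(N_+)-q(N_-)$. By convexity, $E$ is eventually nonincreasing. Hence $|Y'|$ stays bounded away from $1$, and both $N_+$ and $N_-$ are of order $N$. The estimate on $q''$ then gives $-E'\ge bY^2/N^3$ for some $b>0$ and all large $N$.

Put $s=\log N$ and $\xi=Y/N$. We have shown that $\int^\infty\xi^2\,ds<\infty$. Moreover $\xi$, $d\xi/ds=Y'-\xi$ and $d^2\xi/ds^2=NY''-d\xi/ds$ are bounded for large $s$. Barbalat's lemma states that a uniformly continuous function whose integral converges tends to zero. Applying it to $\xi^2$, and then to $d\xi/ds$, we get $Y/N\to0$ and $Y'\to0$.

*Step 3: $Y$ oscillates.* We now have $N_\pm\sim N/2$. The mean value theorem in (10) gives $N^2Y''=-(\frac12+o(1))Y$. The complex number $\zeta=NY'-Y/2+\mathrm iY/2$ is nonzero, and satisfies
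$$\frac{d\zeta}{ds}=\Big(\frac{1+\mathrm i}2+o(1)\Big)\zeta .$$
Writing $\varphi$ for a continuous argument of $\zeta$, we obtain
$$Y=2|\zeta|\sin\varphi,\qquad|\zeta|=N^{1/2+o(1)},\qquad\frac{d\varphi}{ds}\to\frac12.\tag{11}$$

*Step 4: the node $x_2$.* For $j=1,2$, let $p_j$ be the probability of the first move at $x_j$, and let $z_j$ be its logit. The value of $x_3$ to player 2 is $2+Y'-p\,q(N_+)-(1-p)\,q(N_-)$. Integrating (9),
$$z_2+e^{z_2}=2Y+O(\log N).$$
By (11), $p_2\to1$ along the times where $\sin\varphi\ge1/2$, and $p_2\to0$ along those where $\sin\varphi\le-1/2$. Both sets of times are unbounded.

*Step 5: the root.* By (11), for large $s$ the interval $[s-20,s]$ contains an interval of length $1$ on which $\sin\varphi\le-1/2$. On that interval $n_{x_3}$ grows by at least $e^{s-20}$, while $p_2=o(1)$ uniformly. Since $dn_{x_2}=dn_{x_3}/p_2$, it follows that $n_{x_2}/n_{x_3}\to\infty$.

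The value of $x_2$ to player 1 is at least $2(1-p_2)$. So (9) gives
$$z_1+e^{z_1}\ge2n_{x_2}-4n_{x_3}-O(1)\to\infty,$$
and $p_1\to1$. Along the times where $\sin\varphi\ge1/2$, play therefore reaches $x_3$ with probability tending to $1$. The value of $x_3$ to player 1 tends to $0$, which proves the theorem. ∎

## 7 Conclusion

We characterized the links for which gradient play learns backward induction. A persistent link gives every rejected move an unbounded count, so every subgame keeps being trained. Softmax has this property, but it loses one logarithm for each mistake on the path to a node. A link with power-law tails gives the rate $t^{-\gamma_D}$, and this exponent is optimal.

Our results concern exact gradients in continuous time, with one parameter per move and the same link at every node. We leave open whether the exponent $\gamma_D$ can be attained from sampled plays, and whether some other link converges in all games with ties.
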